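\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\bench}{\mathbf{m}^*}

\title{Competing Bandits in Time Varying Matching Markets:\\ Paying Only for Switches of the Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit learning in a two-sided market with $K$ arms, whose preferences are fixed and known, and players whose preferences are unknown and vary over $T$ rounds. Muthirayan, Maheshwari, Khargonekar and Sastry bounded each player's pessimal regret by $\Ot(\sqrt{L_TT}/\Delta^2)$, where $L_T$ counts all changes of the mean rewards and $\Delta$ is the preference gap. We replace $L_T$ by the number $S$ of switches of the stable matching itself, which can be zero even when the rankings change in every round. Given $S$ and $\Delta$, a polynomial-time algorithm guarantees every player regret $\Ot(\sqrt{K(S+1)T}/\Delta)$ against all sequences of stable matchings with at most $S$ switches. This covers player-optimal regret and markets that react to past play, and none of the exponents can be lowered. The bound holds although it can be impossible to avoid a linear number of unstable rounds. For markets fixed in advance, a second algorithm needs no knowledge of the variation or the gap, and attains the same bound plus $\Ot(K/\Delta^2)$ per ranking change.
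\end{abstract}

\section{INTRODUCTION}

Labor markets, school admissions and many online platforms pair participants who each have preferences over the other side. The standard goal is a stable matching, in which no two participants would rather be with each other \citep{gale1962college}. When one side must discover its preferences from noisy outcomes, learning and competition interact, because an arm that one player tries is unavailable to the others. This is the competing bandits problem of \citet{liu2020competing}.

Preferences also change. \citet{muthirayan2022competing} studied general markets in which the mean rewards change $L_T$ times in $T$ rounds and the gaps between arms stay above $\Delta$. Their Restart Competing Bandits (RCB) algorithm, tuned with $L_T$, has regret $\Ot(\sqrt{L_TT}(1+\Delta^{-2}))$ against the player-pessimal stable matching. They note that their constant may be exponential in the size of the market, and they leave open the regret of individual players when $L_T$ is unknown.

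Many changes, however, leave the stable matching where it was. A player may reorder arms that would not accept it, or arms that it does not want. If this happens in every round, any bound in terms of reward changes or ranking changes is vacuous. For a single player it is enough to count switches of the best arm. We ask whether, in a market, it is enough to count switches of the stable matching.

{\bf Contribution}: We show that it is. Write $S$ for the number of switches of the benchmark matching, so that $S\le L_T$ for both the optimal and the pessimal benchmark. Theorem~\ref{thm:main} gives every player regret
\[
\Ot\big(\sqrt{K(S+1)T}/\Delta\big),
\]
with {\it no restriction on how often rewards or rankings change}. It applies to all stable benchmarks at once, allows an adaptive market, and tolerates rounds in which the gap vanishes. Such a bound cannot come from tracking the stable matching: even with $S=0$, every algorithm can be forced to be unstable in half of the rounds (Proposition~\ref{prop:hidden}). Our algorithm instead ensures that each player's losses are covered by its own earlier gains.

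This algorithm is tuned with $S$ and $\Delta$. For markets fixed in advance, Theorem~\ref{thm:unknown} removes both inputs at an additive cost of $\Ot(K/\Delta^2)$ per ranking change. It improves the bound of RCB with less prior knowledge and answers the open question above. For example, with $L_T=\sqrt T$ and bounded $S$, the regret falls from $\Ot(T^{3/4})$ to $\Ot(T^{1/2})$.

\section{RELATED WORKS}

\paragraph{Time Varying Multi-armed Bandits.}
Given $S$, the EXP3.S algorithm of \citet{auer2002nonstochastic} has regret $\Ot(\sqrt{K(S+1)T})$ against arm sequences with $S$ switches. \citet{garivier2011upper} analyzed discounted and sliding-window estimates, and \citet{wei2016tracking} proved an $\Omega(\sqrt{ST})$ lower bound with constant gaps. \citet{auer2019adaptively} used randomly timed re-exploration to adapt to an unknown number of changes. \citet{abbasi2023new} and \citet{suk2022tracking} obtained adaptive bounds that count only switches of the best arm. Against an adaptive adversary, \citet{marinov2021pareto} showed that switching regret cannot be optimal for all $S$ at once. We borrow discounting and random re-exploration from this literature. We also use the idea of starting a new learner in every round \citep{hazan2009efficient} and the be-the-leader argument \citep{kalai2005efficient}.

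\paragraph{Learning in Two-sided Matching Markets.}
The stationary problem goes back to \citet{das2005two} and \citet{liu2020competing}. \citet{kong2023player} achieved player-optimal regret $\mathcal O(K\log T/\Delta^2)$ for general preferences. \citet{basu2025competing} certified stability from partial rankings through super-stable matchings, whose theory is due to \citet{irving1994stable} and \citet{spieker1995set}. The link between super-stability and stability under several profiles appears in \citet{aziz2020stable}.

Among time varying models, the closest to ours is that of \citet{muthirayan2022competing}. \citet{ghosh2022decentralized} treat slowly drifting rewards under serial dictatorship. \citet{parikh2024competing} and \citet{lin2026adaptive} let preferences vary through observed features in a linear model; the former also discuss restarting after detected parameter changes. \citet{chen2026decentralized} study arrivals and departures. We know of no earlier regret bound for general markets that counts only switches of the stable matching while rewards vary without observed features.

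\section{PROBLEM FORMULATION}

There are $N$ players $p_1,\dots,p_N$ and $K\ge\max\{N,2\}$ arms $a_1,\dots,a_K$, which we often identify with their indices. Every arm has a fixed, known, strict ranking of the players. The players' preferences are given by a matrix $\mu$, where $\mu_i(k)$ is the value of $a_k$ to $p_i$.

\subsection{Preliminaries on Matching Markets}

A matching is an injective map $m:[N]\to[K]$. Let $A_i(m)$ be the set of arms other than $m(i)$ that would accept $p_i$, namely those that are unmatched in $m$ or rank $p_i$ above their partner.

\begin{definition}[Stability with a margin]
A matching $m$ is \emph{$\delta$-stable} for $\mu$ if $\mu_i(m(i))-\mu_i(k)\ge\delta$ for all $i$ and all $k\in A_i(m)$. It is \emph{stable} if it is $0$-stable.
\end{definition}

Under strict preferences, one stable matching is best for all players and one is worst. These are the \emph{optimal} and \emph{pessimal} matchings, and deferred acceptance computes both from the rankings. We need the analogue of the optimal matching for partial orders.

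\begin{definition}[Super-stable matching]
Let each $p_i$ have a strict partial order $\rhd_i$ on the arms. A matching $m$ is \emph{super-stable} if $m(i)\rhd_i k$ for all $i$ and all $k\in A_i(m)$.
\end{definition}

\begin{lemma}\label{lem:top}
If a super-stable matching exists, then there is a super-stable matching $M$ such that, for every super-stable $m$ and every $i$, either $M(i)=m(i)$ or $M(i)\rhd_i m(i)$. In polynomial time one can find $M$ or conclude that no super-stable matching exists.
\end{lemma}

We call $M$ the \emph{optimal super-stable matching}. The lemma is classical \citep[cf.][]{irving1994stable,spieker1995set}. The appendix includes a proof of this version.

\subsection{Learning in Time Varying Matching Markets}

In each round $t=1,\dots,T$, where $T\ge2$, the market fixes hidden means $\mu_{i,t}(k)\in[0,1]$. Any other bound on the means reduces to this one by scaling. The platform then chooses a matching $m_t$, using past rewards and fresh randomness. Each $p_i$ receives a reward $X_{i,t}$, equal to $\mu_{i,t}(m_t(i))$ plus noise. Let $\F_{t-1}$ contain $\mu_t$ and everything before round $t$. Given $\F_{t-1}$ and the platform's random choices in round $t$, the noise is centered and $1$-subGaussian.

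The market may be \emph{adaptive}, meaning that $\mu_t$ depends on the past. It is \emph{oblivious} if the reward distributions are fixed in advance and rewards are independent across rounds.

Our platform coordinates exploration and sees the players' estimates, whereas that of RCB sees only rankings. The clearing rule can stay the same, since player-proposing deferred acceptance returns $m_t$ when each $p_i$ lists $m_t(i)$ first.

As in \citet{muthirayan2022competing}, the regret of $p_i$ against a benchmark sequence $\bench=(m_t^*)_{t\le T}$ is
\[
R_T^i(\bench)=\sum_{t=1}^T\big[\mu_{i,t}(m_t^*(i))-\mu_{i,t}(m_t(i))\big].
\]
The sequences $\overline{\mathbf m}$ and $\underline{\mathbf m}$ of optimal and pessimal matchings give the player-optimal and player-pessimal regret. The former is at least the latter. That paper works under the following condition.

\begin{assumption}\label{ass:gap}
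For some $\Delta\in(0,1]$, we have $|\mu_{i,t}(k)-\mu_{i,t}(k')|\ge\Delta$ for all $i$, $t$ and $k\ne k'$.
\end{assumption}

We distinguish three measures of variation:
\begin{align*}
L_T&=\#\{(i,k,t):\mu_{i,t}(k)\ne\mu_{i,t-1}(k)\},\\
L&=\#\{t:\text{some player's ranking differs between rounds $t-1$ and $t$}\},\\
S(\bench)&=\#\{t:m_t^*\ne m_{t-1}^*\}.
\end{align*}
For the optimal and pessimal benchmarks, $S(\bench)\le L\le L_T$.

Our main theorem does not require Assumption~\ref{ass:gap}. Given $\Delta\in(0,1]$, let $\xi_t$ be the least $\xi\ge0$ for which $m_t^*$ is $(\Delta-\xi)$-stable for $\mu_t$. The \emph{shortfall} of the benchmark is
\[
V(\bench)=\sum_{t=1}^T\xi_t .
\]
Under Assumption~\ref{ass:gap}, every sequence of stable matchings has zero shortfall. Throughout, $\Lambda=\ln(4NKT^3)$, and $\Ot$ hides absolute constants and powers of $\Lambda$.

\section{ALGORITHM AND RESULTS}

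When rankings change quickly, the platform can estimate only time averages of the means. These need not determine the stable matching, even if that matching is unique and constant.

\begin{proposition}\label{prop:hidden}
Let $N=2$, $K=3$ and $1\le n\le T$. For every algorithm there is an oblivious market satisfying Assumption~\ref{ass:gap} with $\Delta=1/20$, with $L<n$ and with the same unique stable matching in all rounds, in which the expected number of unstable rounds is at least $n/2$.
\end{proposition}

The platform must therefore give each player as much as a matching that it cannot identify.

\subsection{Algorithmic Description}

The inputs are a margin $\Delta\in(0,1]$ and an exploration rate $\gamma\in(0,1]$. Set
\begin{equation}\label{eq:par}
\eta=\frac{\gamma\Delta^2}{512K\Lambda},\qquad \beta=1-\eta,\qquad
W=\Big\lceil\frac{\Lambda}{\eta}\Big\rceil,\qquad
\rho_w=\frac{\eta\,\beta^{W-w}}{1-\beta^W}\quad(0\le w\le W).
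\end{equation}
Then $\rho_1+\dots+\rho_W=1$ and $\rho_{w-1}=\beta\rho_w$.

To \emph{explore} is to draw $\kappa$ uniformly from $[K]$ and match each $p_i$ to arm $1+((i+\kappa)\bmod K)$. The algorithm keeps discounted estimates, with $\hat\mu_t=0$ for $t\le0$ and
\begin{equation}\label{eq:est}
Y_{i,t}(k)=\frac K\gamma X_{i,t}\,\mathbb I[\text{round $t$ explores and }m_t(i)=k],\qquad
\hat\mu_t=\beta\hat\mu_{t-1}+\eta Y_t .
\end{equation}
For a \emph{start} $s<t$, consider the strict partial orders
\begin{equation}\label{eq:order}
k\rhd_i k'\iff \hat\mu_{i,u}(k)-\hat\mu_{i,u}(k')\ge\Delta/2\quad\text{for all }u\in\{s,\dots,t-1\}.
\end{equation}
A matching is super-stable for these orders exactly when it is $(\Delta/2)$-stable for each of $\hat\mu_s,\dots,\hat\mu_{t-1}$. Let $M_{s,t}$ be the optimal super-stable matching, or a fixed default matching if none exists.

\begin{algorithm}[ht]
\DontPrintSemicolon
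\KwIn{Horizon $T$, margin $\Delta$, exploration rate $\gamma$}
\For{$t=1,\dots,T$}{
With probability $\gamma$, explore.\;
Otherwise draw $w\in[W]$ with probability $\rho_w$ and play $m_t=M_{t-w,t}$.\;
Update the estimates by \eqref{eq:est}.\;
}
\caption{Staggered Competing Bandits (SCB)}
\end{algorithm}

One can view each start as launching a learner that lives for $W$ rounds. The learner discards a matching as soon as the estimates stop supporting it, and recommends the best one left. Older learners are followed with exponentially larger probability. The learners need not be stored: for each $(i,k,k')$ it suffices to remember the last round in which the inequality in \eqref{eq:order} failed. SCB thus stores $\mathcal O(NK^2)$ numbers and computes at most one super-stable matching per round.

\subsection{Regret Result}

\begin{theorem}\label{thm:main}
In any market, possibly adaptive, SCB satisfies the following with probability at least $1-1/T$. For every player $p_i$ and every sequence of matchings $\bench$,
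\begin{equation}\label{eq:main}
R_T^i(\bench)\le\gamma T+\big(2S(\bench)+3\big)W+\frac{16\Lambda V(\bench)}{\Delta}+\sqrt{T\Lambda}.
\end{equation}
In particular, suppose Assumption~\ref{ass:gap} holds, fix $S\ge0$, and take $\gamma=\min\{1,\frac{\Lambda}{\Delta}\sqrt{K(S+1)/T}\}$. On the same event, for every player and every sequence $\bench$ of stable matchings with $S(\bench)\le S$,
\begin{equation}\label{eq:tuned}
R_T^i(\bench)=\mathcal O\Big(\frac{\Lambda}{\Delta}\sqrt{K(S+1)T}\Big).
\end{equation}
\end{theorem}

Taking $S\ge S(\overline{\mathbf m})$ bounds the player-optimal regret. For the player-pessimal regret it is enough that \emph{some} sequence of stable matchings has at most $S$ switches. The choice $S=L_T$ is valid for both. Since regret never exceeds $T$, these bounds also hold in expectation.

By \eqref{eq:main}, the gap is needed only between a player's benchmark arm and the arms that would accept that player. A round in which even this margin fails costs $\mathcal O(\Lambda)$ if the benchmark remains stable, and $\mathcal O(\Lambda/\Delta)$ otherwise.

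The factor $\sqrt{ST}$ is necessary already for $N=1$, $K=2$ and $\Delta=1/2$ \citep[Section 4.1]{wei2016tracking}. The next result shows that the factors $\sqrt K$ and $1/\Delta$ are necessary too.

\begin{proposition}\label{prop:lower}
Let $N=K\ge3$ be odd, $\Delta\le1/(4K)$ and $T\ge K/\Delta^2$. For every algorithm there is an oblivious market satisfying Assumption~\ref{ass:gap}, whose stable matching is unique in each round and switches at most twice, in which some player has expected regret at least $\sqrt{KT}/(400\Delta)$.
\end{proposition}

Hence no exponent in \eqref{eq:tuned} can be lowered with the others held fixed. We do not claim that the bound is tight for every combination of the parameters.

\medskip\noindent\textbf{Proof Sketch}:
The full proof is in the appendix. We assign the regret to the starts by setting
\begin{equation}\label{eq:D}
D_s^i=\sum_{\substack{w\in[W]\\1\le s+w\le T}}\rho_w\big[\mu_{i,s+w}(m^*_{s+w}(i))-\mu_{i,s+w}(M_{s,s+w}(i))\big]\le1 .
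\end{equation}
Define the discounted means and the discounted shortfall by $\nu_t=\beta\nu_{t-1}+\eta\mu_t$ and $z_t=\beta z_{t-1}+\eta\xi_t$, with $\nu_0=0$ and $z_0=0$. Call a start $s$ \emph{regular} if
\begin{itemize}
\item[(a)] $W\le s\le T-W$;
\item[(b)] $m_u^*$ is constant for $s-W<u\le s+W$;
\item[(c)] $z_u\le\Delta/8$ for $s\le u<s+W$.
\end{itemize}

\begin{lemma}\label{lem:start}
Suppose $|\hat\mu_{j,t}(k)-\nu_{j,t}(k)|\le\Delta/8$ for all $j$, $k$ and $t\in[T]$. Then $D_s^i\le1/T$ for every player $p_i$ and every regular start $s$.
\end{lemma}

After a regular start the benchmark is never discarded. Each player therefore moves down a chain of arms, all at least as good as its benchmark arm in discounted mean. It may lose reward just before leaving an arm. But the weights $\rho_w$ grow at exactly the rate at which the estimates forget, so the player's weighted reward on an arm is proportional to that arm's discounted mean, up to a negligible initial term. The player thus leaves each arm before its earlier gains are used up, and the sum telescopes however many matchings are discarded. The theorem follows by counting the irregular starts.

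\begin{remark}[Relation to \citealp{muthirayan2022competing}]
The analysis of RCB bounds regret by the number of unstable rounds, and gives up a restart period whenever any mean changes. By Proposition~\ref{prop:hidden} with $n=T$, no analysis that counts unstable rounds can yield \eqref{eq:tuned}, for any algorithm. Theorem~\ref{thm:main} concerns the same cumulative regret as theirs, and makes no claim of stability in individual rounds. Unlike RCB, SCB takes $\Delta$ as an input. The algorithm of the next section does not.
\end{remark}

\section{EXTENSION TO UNKNOWN TIME VARIATION}

Without knowing $S$, one can tune SCB for $S=0$ and obtain $\Ot((S(\bench)+1)\sqrt{KT}/\Delta)$ from \eqref{eq:main} for benchmarks with zero shortfall. In the generality of Theorem~\ref{thm:main}, a loss of this kind is unavoidable. The following is a market analogue of the trade-off of \citet{marinov2021pareto}.

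\begin{proposition}\label{prop:tradeoff}
Let $N=K=2$, $S\ge1$, $B\ge0$ and $2B+S\le T/4$. There is an adaptive market satisfying Assumption~\ref{ass:gap} with $\Delta=1/2$, in which the identity matching is always stable and $\E S(\overline{\mathbf m})\le S$, with the following property. If $p_1$ has expected regret at most $B$ against the identity, then
\[
\E R_T^1(\overline{\mathbf m})\ge\frac{ST}{64(2B+S+1)} .
\]
\end{proposition}

With $B=\Ot(\sqrt T)$ and $S=\sqrt T$, this is linear in $T$ up to logarithms. So no algorithm satisfies \eqref{eq:tuned} for all $S$ at once in adaptive markets.

For oblivious markets we can remove all prior knowledge at an additive cost. Fix a rule $\phi$ that maps the players' rankings to a matching, such as the optimal or the pessimal one. Let $m_t^*$ be its value on the true rankings of round $t$.

An \emph{audit} explores in consecutive rounds. For an interval $I$ of these rounds, define $Y_t$ by \eqref{eq:est} with $\gamma=1$ and put
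\[
\hat\mu_I=\frac1{|I|}\sum_{t\in I}Y_t,\qquad \epsilon_I=\sqrt{8K\Lambda/|I|}.
\]
Call $I$ \emph{decisive} if $\epsilon_I\le1$ and each player's $K$ estimates in $\hat\mu_I$ are pairwise at least $2\epsilon_I$ apart. The audit stops as soon as it contains a decisive interval, and returns the rankings given by the longest one. Audits are started at random, and more often when they have been changing the matching.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Horizon $T$, rule $\phi$. Execution stops after round $T$.}
Let $M$ be any matching.\;
\For{epochs with budget $x=1,2,4,\dots$}{
Set $u=1$.\;
\While{fewer than $x$ rounds of this epoch have been spent in audits}{
With probability $1-u/x$, play $M$ for one round.\;
Otherwise run an audit to completion and let $\sigma$ be its output; if $\phi(\sigma)\ne M$, set $M=\phi(\sigma)$ and increase $u$ by one.\;
}}
\caption{Audited Competing Bandits (ACB)}
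\end{algorithm}

Each increase of $u$ uses at least one audit round, so $u\le x$ whenever the coin is tossed.

\begin{theorem}\label{thm:unknown}
Suppose the market is oblivious and Assumption~\ref{ass:gap} holds. Let $S=S(\bench)$ for the benchmark given by $\phi$. Without knowing $S$, $L$ or $\Delta$, ACB guarantees for every player
\[
\E R_T^i(\bench)\le\E\,\#\{t:m_t\ne m_t^*\}
=\mathcal O\Big(\frac{\Lambda^{3/2}}{\Delta}\sqrt{K(S+1)T}+\frac{\Lambda^2K(L+1)}{\Delta^2}\Big).
\]
\end{theorem}

Up to logarithms, this equals \eqref{eq:tuned} whenever $L+1\le\Delta\sqrt{(S+1)T/K}$. Since $S\le L\le L_T$ and $\min\{T,y\}\le\sqrt{Ty}$, the regret is also always $\Ot(\sqrt{K(L_T+1)T}/\Delta)$. For unknown $L_T$, \citet{muthirayan2022competing} bound only the sum of the players' pessimal regrets, with an extra term $\Ot(T^{3/4})$. Proposition~\ref{prop:hidden} shows that a bound on the number of mismatched rounds must contain a term linear in $L$.

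\section{CONCLUSIONS AND FUTURE WORK}

In a time varying market, each player's regret can be bounded in terms of the switches of the stable matching alone, even when that matching cannot be identified. Three questions remain. The first is whether \eqref{eq:tuned} is attainable in oblivious markets without knowing $S$ and without the additive term in $L$. The second is whether it is attainable without knowing $\Delta$ when $L$ is large. The third is whether it is attainable without a central platform.

\appendix
\section{PROOF OF MAIN RESULTS}

\subsection{Two Preliminary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
In the following procedure each arm holds at most one player, initially none. A player may be held by several arms. An arm is \emph{open} to $p_i$ unless it holds a player that it ranks above $p_i$. While there are a player $p_i$ and an arm $k$ that is $\rhd_i$-maximal among the arms open to $p_i$ and does not hold $p_i$, let $k$ hold $p_i$ instead of its current player. Each step improves the player held by some arm, so there are at most $NK$ steps.

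Let $m$ be any super-stable matching. We claim that every arm holding a player is matched in $m$, either to that player or to one it ranks higher. This is true initially. While it is true, $m(i)$ is open to $p_i$. If $k$ now takes $p_i$, maximality rules out $m(i)\rhd_i k$, so $k\notin A_i(m)$. Thus $k=m(i)$, or $k$ is matched in $m$ to a player it ranks above $p_i$. The claim is preserved.

Suppose such an $m$ exists. At termination every player has an open arm, and so is held by at least one arm. By the claim, at most $N$ arms hold a player. Hence each $p_i$ is held by exactly one arm $M(i)$. This is its only maximal open arm, so $M(i)\rhd_i k$ for every other open arm $k$. The open arms are $\{M(i)\}\cup A_i(M)$, and they include $m(i)$. So $M$ is super-stable and has the stated property. Conversely, if some player is not held exactly once at termination, no super-stable matching exists.
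\end{proof}

\begin{lemma}\label{lem:conc}
Suppose each round explores with probability $\gamma$, independently of the past, and let $q=\gamma/K$. Let $c_1,\dots,c_T\in[0,c]$ be deterministic with $\sum_tc_t\le1$. For all $i$, $k$ and $\epsilon\in(0,1]$,
\[
\Pr\Big(\Big|\sum_tc_t\big(Y_{i,t}(k)-\mu_{i,t}(k)\big)\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{q\epsilon^2}{8c}\Big).
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_{i,t}(k)$. For $|\theta|\le1/4$, the number $y=\theta\mu+\theta^2/2$ satisfies $|y|\le9|\theta|/8$, so $e^y\le1+y+y^2\le1+\theta\mu+2\theta^2$. Given $\F_{t-1}$, the indicator in \eqref{eq:est} equals one with probability $q$. Therefore
\[
\E\big[e^{\theta qY_{i,t}(k)}\mid\F_{t-1}\big]\le1-q+qe^y\le\exp(q\theta\mu+2q\theta^2).
\]
Let $Z$ be the sum in the statement and $\lambda=q\epsilon/(4c)$. Use $\theta=\pm\epsilon c_t/(4c)$ in round $t$. Since $\sum_tc_t^2\le c$, we obtain $\E e^{\pm\lambda Z}\le\exp(q\epsilon^2/(8c))$. Markov's inequality finishes the proof.
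\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}

Let $m^*$ be the constant value of the benchmark in (b). By (a) and \eqref{eq:par}, $T\ge W\ge16/\Delta$. Hence
\[
\beta^W\le e^{-\Lambda}\le\frac1{2T}\le\frac{\Delta}{16}.
\]

\emph{Step 1: the benchmark is never discarded.}
Fix $s\le u<s+W$, a player $p_j$ and an arm $k\in A_j(m^*)$. We have
\[
\nu_u=\beta^W\nu_{u-W}+\eta\sum_{r=u-W+1}^u\beta^{u-r}\mu_r .
\]
For each $r$ in this sum, (b) gives $\mu_{j,r}(m^*(j))-\mu_{j,r}(k)\ge\Delta-\xi_r$. The entries of $\nu_{u-W}$ lie in $[0,1]$. Using (c),
\[
\nu_{j,u}(m^*(j))-\nu_{j,u}(k)\ge-\beta^W+(1-\beta^W)\Delta-z_u\ge\tfrac34\Delta .
\]
So $m^*$ is $(\Delta/2)$-stable for $\hat\mu_u$. In particular, the default matching is not used for any $M_{s,s+w}$ with $w\in[W]$.

\emph{Step 2: each player moves down a chain.}
Fix $p_i$. Put $b_w=M_{s,s+w}(i)$ for $w\in[W]$, and $b_{W+1}=m^*(i)$. For each $w\in[W]$, the arm $b_{w+1}$ is the partner of $p_i$ in a matching that is $(\Delta/2)$-stable for $\hat\mu_s,\dots,\hat\mu_{s+w-1}$. By Lemma~\ref{lem:top}, either $b_w=b_{w+1}$ or
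\[
\hat\mu_{i,s+w-1}(b_w)-\hat\mu_{i,s+w-1}(b_{w+1})\ge\Delta/2 .
\]
In the second case the same difference is at least $\Delta/4$ under $\nu_{s+w-1}$. It is then at least $\beta\Delta/4-\eta\ge0$ under $\nu_{s+w}$, because $\eta\le\Delta/512$. Define $G_w(k)=\rho_w\nu_{i,s+w}(k)$ for $0\le w\le W$. In both cases,
\begin{equation}\label{eq:chain}
G_w(b_w)\ge G_w(b_{w+1})\qquad(w\in[W]).
\end{equation}

\emph{Step 3: telescoping.}
Since $\rho_{w-1}=\beta\rho_w$, we have $G_w(k)-G_{w-1}(k)=\eta\rho_w\mu_{i,s+w}(k)$. By \eqref{eq:chain},
\[
\eta\sum_{w=1}^W\rho_w\mu_{i,s+w}(b_w)\ge\sum_{w=1}^W\big[G_w(b_{w+1})-G_{w-1}(b_w)\big]=G_W(m^*(i))-G_0(b_1).
\]
For the benchmark arm, the same identity gives
\[
\eta\sum_{w=1}^W\rho_w\mu_{i,s+w}(m^*(i))=G_W(m^*(i))-G_0(m^*(i)).
\]
Subtracting, $\eta D_s^i\le G_0(b_1)-G_0(m^*(i))\le\rho_0$. Thus $D_s^i\le\beta^W/(1-\beta^W)\le1/T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

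Apply Lemma~\ref{lem:conc} with weights $\eta\beta^{t-r}$ for $r\le t$, with $c=\eta$ and with $\epsilon=\Delta/8$. The hypothesis of Lemma~\ref{lem:start} then fails with probability at most $2NKTe^{-\Lambda}$.

The matchings $M_{t-w,t}$ are $\F_{t-1}$-measurable and the means lie in $[0,1]$, so
\[
\E[\mu_{i,t}(m_t(i))\mid\F_{t-1}]\ge\sum_{w=1}^W\rho_w\mu_{i,t}(M_{t-w,t}(i))-\gamma .
\]
By the Azuma--Hoeffding inequality, except with probability $Ne^{-\Lambda}$, every player satisfies
\[
\sum_{t=1}^T\mu_{i,t}(m_t(i))\ge\sum_{t=1}^T\sum_{w=1}^W\rho_w\mu_{i,t}(M_{t-w,t}(i))-\gamma T-\sqrt{T\Lambda}.
\]
Both events hold with probability at least $1-1/T$, and neither involves a benchmark. Assume that they hold, and fix any $i$ and $\bench$. Substituting $s=t-w$ gives
\begin{equation}\label{eq:decomp}
R_T^i(\bench)\le\gamma T+\sqrt{T\Lambda}+\sum_{s=1-W}^{T-1}D_s^i .
\end{equation}

By Lemma~\ref{lem:start}, the regular starts contribute at most $1$ in total. By \eqref{eq:D}, every other start contributes at most $1$, so it remains to count them. At most $3W-2$ starts violate (a). Among the rest, at most $2W$ per switch violate (b). If $s$ satisfies (a) and violates (c), then
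\[
\frac\Delta8<\max_{s\le u<s+W}z_u\le z_{s-1}+\eta\sum_{r=s}^{s+W-1}\xi_r .
\]
Since $\sum_uz_u\le V(\bench)$, the right side summed over all $s$ satisfying (a) is at most
\[
(1+\eta W)V(\bench)\le(\Lambda+2)V(\bench)\le2\Lambda V(\bench).
\]
There are therefore at most $16\Lambda V(\bench)/\Delta$ such starts. Inserting these counts in \eqref{eq:decomp} proves \eqref{eq:main}.

For \eqref{eq:tuned}, we have $V(\bench)=0$ and $W\le513K\Lambda^2/(\gamma\Delta^2)$. If $\gamma<1$, substitute its value in \eqref{eq:main}. If $\gamma=1$, then $\frac\Lambda\Delta\sqrt{K(S+1)T}\ge T$ and the bound is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

The first inequality holds because the means lie in $[0,1]$. For every round, draw in advance the shift $\kappa$ and the rewards that would be observed if that round explored. Apply Lemma~\ref{lem:conc} to these draws, with $\gamma=1$ and $c=1/|I|$. With probability at least $1-1/T$, for every interval $I$ with $\epsilon_I\le1$, each entry of $\hat\mu_I$ differs by less than $\epsilon_I$ from the average mean over $I$. The complementary event adds at most $1$ to the expectation. Fix draws in the good event. Only the coins of ACB remain random.

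\emph{Step 1: audits.}
Let $\tau=\lceil128K\Lambda/\Delta^2\rceil$. If the rankings are constant on a decisive interval, then its estimates give those rankings. If the rankings are constant on an interval $I$ of length $\tau$, then $\epsilon_I\le\Delta/4$ and each player's average means are at least $\Delta$ apart, so $I$ is decisive. It follows that an audit containing $c$ ranking changes lasts at most $(c+1)\tau$ rounds.

Call $t$ \emph{clean} if $t+\tau-1\le T$ and the rankings are constant on $[t,t+\tau-1]$, and \emph{dirty} otherwise. The dirty rounds form a deterministic set of size at most $(L+1)\tau$. Call an audit clean or dirty according to its first round. A clean audit begun at $t$ ends with $M=m_t^*$.

\emph{Step 2: large budgets are rarely exhausted.}
Let
\[
x_*=\max\big\{8(L+1)\tau,\ \sqrt{6(S+2)T\tau}\big\},
\]
and condition on the history at the start of an epoch with budget $x\ge x_*$. Let $d_t$ be the number of dirty audits of this epoch begun before round $t$, and put $y_t=S+2+2d_t$.

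An audit that increases $u$ is the first of the epoch, or is dirty, or follows a dirty audit, or is the second of two consecutive clean audits with a benchmark switch between their first rounds. The last case occurs at most $S$ times. Hence $u\le y_t$ whenever this epoch tosses a coin in round $t$. Given the past, an audit of this epoch therefore begins at $t$ with probability at most $y_t/x$.

The process $y_t$ does not change in clean rounds. In a dirty round its conditional expectation grows by a factor of at most $1+2/x$. Consequently
\[
\E y_t\le(S+2)e^{2(L+1)\tau/x}\le(S+2)e^{1/4},
\]
and the number $n$ of audits in the epoch satisfies $\E n\le e^{1/4}(S+2)T/x$. These audits last at most $(n+L)\tau\le n\tau+x/8$ rounds. So the budget is exhausted only if $n\ge7x/(8\tau)$. By Markov's inequality, this has probability at most
\[
\frac{8e^{1/4}}7\cdot\frac{(S+2)T\tau}{x^2}\le\frac14 .
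\]
Let $x_0\le2x_*$ be the least power of two with $x_0\ge x_*$. The sum $Q$ of the budgets of all epochs that begin satisfies
\[
\E Q\le x_0+\sum_{r\ge0}2^rx_04^{-r}\le6x_* .
\]

\emph{Step 3: counting mismatches.}
Every budget is at most $2T$, so there are at most $\log_2(4T)$ epochs. In each epoch, the audits before the last use less than the budget. By Step 1, the total number of audit rounds is at most $Q+\tau\log_2(4T)+L\tau$.

Any other round with $m_t\ne m_t^*$ is either dirty, or is a clean round in which the coin is tossed while $M\ne m_t^*$. A round of the second kind starts an audit with probability $u/x$, and that audit increases $u$. In an epoch that has begun, the expected number of such rounds with a given value of $u$ is thus at most $x/u$. Summing over $u\le x$ gives at most $x(1+\ln(2T))$. Altogether,
\[
\E\,\#\{t:m_t\ne m_t^*\}\le6x_*\big(2+\ln(2T)\big)+\tau\log_2(4T)+(2L+1)\tau+1 .
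\]
Substituting $x_*$ and $\tau$ proves the theorem. \qed

\section{PROOF OF THE LOWER BOUNDS}

The \emph{identity} matches each $p_i$ to its own arm $a_i$. With two players, the \emph{swap} matches $p_1$ to $a_2$ and $p_2$ to $a_1$.

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Let $a_1$ rank $p_1$ first and $a_2$ rank $p_2$ first. The ranking of $a_3$ is arbitrary. Given the means, rewards are independent Bernoulli variables, and
\[
20\,\mu_t=\begin{pmatrix}8&x_1&y_1\\x_2&8&y_2\end{pmatrix}.
\]
Draw the entries independently in rounds $1,\dots,n$, and keep them constant afterwards, in one of two ways.
\begin{itemize}
\item[I.] $y_1=y_2=6$, and $(x_1,x_2)$ is $(19,7)$, $(7,19)$ or $(1,1)$ with probabilities $\frac38,\frac38,\frac14$.
\item[II.] $x_1=x_2=10$, and $(y_1,y_2)$ is $(9,3)$ or $(3,9)$ with equal probability.
\end{itemize}
All gaps are at least $1/20$, and $L<n$. In these units a stable matching gives each player at least $8$, since its own arm would accept it.

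In family I this leaves only the identity, which is stable. In family II the swap gives both players their best arm, so it is stable. The identity is blocked by $a_3$ and the player who values it at $9$. If $p_1$ has $a_3$, then $p_2$ either has $a_1$, leaving the best arm of $p_1$ vacant, or has $a_2$, leaving its own best arm vacant. The case where $p_2$ has $a_3$ is symmetric. So the swap is the only stable matching in family II.

In both families $\E x_i=10$, $\E y_i=6$ and $\E[x_1x_2]=100$. For family I the last equality is $\frac34\cdot133+\frac14=100$. No matching observes both $y_1$ and $y_2$. Thus, under any matching, the two observed means are uncorrelated and have the same expectations in both families. These moments determine the joint law of two Bernoulli rewards. Hence $(m_1,\dots,m_n)$ has the same law in both families.

Every matching is unstable in at least one family, so in one of them the expected number of unstable rounds is at least $n/2$. Some realization of the means in that family is the required oblivious market.
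\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
As in the stationary lower bound of \citet{sankararaman2021dominate}, many players will have to explore at the expense of one. Write $K=2n+1$. All arms rank the players in the order $p_1,\dots,p_K$, so the unique stable matching is obtained by letting the players choose in that order. Rewards are independent Gaussians with unit variance. In the stationary \emph{base} market, for $j\in[n]$,
\[
\mu_j(j)=\tfrac12+\Delta,\quad\mu_j(K)=\tfrac12,\quad
\mu_{n+j}(j)=1,\quad\mu_{n+j}(n+j)=\tfrac12,\quad\mu_K(K)=1 .
\]
Every other entry is $\mu_i(k)=k\Delta\le1/4$. The stable matching is the identity.

Let $\ell=\lfloor\sqrt{nT}/\Delta\rfloor\in[1,T]$. Since $n\ge K/3$, we have $\ell/100\ge\sqrt{KT}/(400\Delta)$. We may therefore assume that every player has expected regret at most $\ell/100$ in the base market. Write $\E_0$ for expectation in that market.

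Let $Z$ count the rounds in which $p_K$ does not have $a_K$. For $j\in[n]$, let $Z_j$ count those in which $p_j$ has neither $a_j$ nor $a_K$. These players have their best arms in the identity, and they lose at least $3/4$ and $1/4$ respectively in the rounds counted. So $\E_0Z\le\ell/75$ and $\E_0Z_j\le\ell/25$. The number of rounds in which $p_{n+j}$ has $a_j$ is at most $Z+Z_j$, and so has expectation at most $4\ell/75$.

Take $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint blocks of $\ell$ consecutive rounds. By averaging, there are $j\in[n]$ and a block in which the expected number of rounds matching $p_j$ to $a_K$ is at most
\[
\frac{\ell}{75}\cdot\frac{2\ell}{nT}\le\frac2{75\Delta^2}.
\]
Define a second market that differs from the base in two ways. During this block, $\mu_j(K)=\frac12+2\Delta$. After the block, the values $\mu_{n+j}(j)$ and $\mu_{n+j}(n+j)$ are exchanged. Assumption~\ref{ass:gap} holds in both markets. The stable matching of the second market gives $a_j$ to $p_{n+j}$ during the block, and is the identity in all other rounds.

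By the chain rule, the Kullback--Leibler divergence from the base law to the second law of the history through the block is at most $2\Delta^2\cdot2/(75\Delta^2)=4/75$. By Pinsker's inequality, their total variation distance is below $1/6$. The laws agree before the block. So in the second market, the expected number of rounds through the end of the block in which $p_{n+j}$ has $a_j$ is at most $4\ell/75+\ell/6$.

Until the block ends, $p_{n+j}$ earns $1$ on $a_j$ and at most $1/2$ elsewhere. Its benchmark earns $1/2$ before the block and $1$ during it. After the block its regret in each round is nonnegative. Its expected regret is therefore at least $\frac12(\ell-4\ell/75-\ell/6)>\ell/100$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Let each $a_i$ rank $p_i$ first, so that the identity is always stable. Rewards are noiseless. Each player values its own arm at $1/2$. It values the other arm at $1$ in \emph{high} rounds and at $0$ in \emph{low} rounds. The optimal matching is the swap in high rounds and the identity in low rounds.

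Mark each round independently with probability $\alpha=S/(2T)$. Let $t'$ be the last round before $t$ in which the platform played the swap, or $0$ if there is none. Round $t$ is high if $(t',t]$ contains a mark. Every maximal run of high rounds begins at a mark, so $\E S(\overline{\mathbf m})\le2\alpha T=S$.

The regret against the identity is half the number of low swaps minus half the number of high swaps. Distinct high swaps use distinct marks, so their expected number is at most $S/2$. The expected total number of swaps is therefore at most $2B+S\le T/4$.

Put $h=T/(4(2B+S+1))$. Time $0$ and each swap are followed by at most $h$ rounds with $t-t'\le h$, so the expected number of such rounds is at most $T/4$. Hence, in expectation, at least $T/2$ rounds play the identity and have $t-t'>h$.

The platform's observations before $t$ do not depend on the marks in $(t',t]$. Given these observations and the platform's choices, each such round is thus high with probability at least $1-e^{-\alpha h}\ge\alpha h/2$, since $\alpha h\le1/8$. It then costs $1/2$ against the optimal matching, and no round has negative cost. So
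\[
\E R_T^1(\overline{\mathbf m})\ge\frac{T\alpha h}{8}=\frac{ST}{64(2B+S+1)}.\qedhere
\]
\end{proof}

\end{document}
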